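# LAWS OF LARGE NUMBERS FOR TRIANGULAR ARRAYS UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

## The Critical Number of Integrands, Exact Rates and Epi-convergence

We ask how many uniformly bounded integrands, chosen anew for each sample size $n$, can be averaged simultaneously along a stationary strongly mixing sequence. For mixing coefficients $O(n^{-\gamma})$ the critical number, in the worst case, is $n^{(\gamma/2+o(1))\log_2 n}$. Below it we find the worst-case exponent of the error. The critical number is also determined, to first order in its logarithm, for regular slower rates. If no rate is assumed, the strong law holds for all such sequences and integrands exactly when the number of integrands is polynomially bounded. As applications we obtain almost sure epi-convergence for varying dominated integrands under deterministic conditions and without a mixing rate, and a limit on the size of discrete stochastic programs that any method can be guaranteed to solve.

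*Keywords:* strong mixing, triangular arrays, epi-convergence, stochastic programming, Grothendieck's theorem

*AMS Subject Classification:* 60F15, 60G10, 90C15, 62G20

## 1. INTRODUCTION

Stability theorems for stochastic programs assume epi-convergence or continuous convergence of the approximating functions. The pointwise approach of Vogel and Lachout [17] derives these properties from limit theorems for real random variables. For the empirical measure and a fixed integrand the ergodic theorem is enough, see also [10]. If the integrand changes with the sample size, as it does under smoothing or discretization, one needs a law of large numbers for triangular arrays. Such a law is a hypothesis in [17] and in the later general result [7, Theorem 3.2]. The difficulty of verifying strong laws for dependent samples is one reason why [17] also treats convergence in probability.

The present paper determines when such laws hold under strong mixing. Let $(Z_t)$ be stationary, let $\mathcal H_n$ be a family of at most $N_n$ measurable functions with values in $[0,1]$, and put

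$$D_n=\max_{h\in\mathcal H_n}\Big|\frac1n\sum_{t=1}^n h(Z_t)-Eh(Z_0)\Big| .$$

For independent samples $D_n\to0$ as soon as $\log N_n=o(n)$, which is the basis of the sample size bounds in [9]. For absolutely regular samples the same condition gives convergence in probability, by coupling (cf. [6]).

This coupling is not available under strong mixing. The results known to us assume a mixing rate and use deviation inequalities for single sums, cf. [11, 12, 14]; see also [3, 16] for high-dimensional and learning problems. For coefficients $O(n^{-\gamma})$, a deviation of fixed size has probability $O(n^{-\gamma})$ by [14, Chapter 6], and this order is attained [4]. Adding these probabilities gives convergence in probability for $N_n=o(n^\gamma)$. Even for $N_n=1$ it gives almost sure convergence only if $\gamma>1$.

The true limits are quite different. All logarithms below are to base 2.

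a) For coefficients $O(n^{-\gamma})$, $\gamma>0$, put $c=\limsup\log N_n/(\frac\gamma2\log^2n)$. If $c<1$, then almost surely $D_n\le n^{-e(c)+o(1)}$, where

$$e(c)=\min\big\{1-\sqrt c,\ \theta\sqrt{1-c}\,\big\},\qquad \theta=\min\Big\{\frac12,\frac{\gamma}{1+\gamma}\Big\}. \tag{1.1}$$

For $0<c<1$ this exponent is optimal in the worst case, and $e(0)=\theta$ is the classical exponent for one fixed function [1, 14]. If $c>1$, even convergence in probability can fail.

b) For regular slower rates $a(n)$, specified in (R) below, the critical value of $\log N_n$ is asymptotically $\sum_{j\le\log n}\log(1/a(2^j))$.

c) We have $D_n\to0$ for all stationary strongly mixing sequences and all families if and only if $N_n$ is polynomially bounded. The criterion is the same almost surely and in probability.

Adding tail probabilities is wasteful because the likely deviations of all integrands occur on one common exceptional event. Grothendieck's theorem identifies this event. Outside it, each doubling of a deviation costs a further factor close to the mixing coefficient.

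Section 2 makes this precise. Section 3 proves the upper bounds, and Section 4 shows that they are sharp. Section 5 contains the applications to stochastic programs.

We fix the setting. The sequence $(Z_t)_{t\in\mathbb Z}$ is strictly stationary with values in $\mathbb R^m$, and $T$ is the shift. We write $\mathcal F_I=\sigma(Z_t:t\in I)$, $\bar h=h-Eh(Z_0)$, and $\chi_B$ for an indicator. For two $\sigma$-fields,

$$\alpha(\mathcal G,\mathcal G')=\sup\{|P(B\cap B')-P(B)P(B')|:B\in\mathcal G,\ B'\in\mathcal G'\}.$$

Strong mixing means that $\alpha(g):=\alpha(\mathcal F_{\le0},\mathcal F_{\ge g})\to0$. We use the standard inequality $|\mathrm{Cov}(U,U')|\le4\alpha(\mathcal G,\mathcal G')\|U\|_\infty\|U'\|_\infty$ for $\mathcal G$-measurable $U$ and $\mathcal G'$-measurable $U'$. Rates have the following form.

**(R)** $a(n)=2^{-\lambda(\log n)}$, where $\lambda:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and unbounded.

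For such a rate we put

$$\Psi(n)=\int_0^{\log n}\lambda(s)\,ds,\qquad c=\limsup_{n\to\infty}\frac{\log N_n}{\Psi(n)} .$$

Thus $\Psi(n)=\frac\gamma2\log^2n$ for $a(n)=n^{-\gamma}$, and $\Psi(n)\sim\gamma\log n\log\log n$ for $a(n)=(1+\log n)^{-\gamma}$. In general

$$\tfrac12\lambda(\log n)\log n\le\Psi(n)\le\lambda(\log n)\log n. \tag{1.2}$$

We make no claim about the boundary case $c=1$.

## 2. WEIGHTS FOR THE MIXING INEQUALITY

**Definition 2.1.** An integrable $W\ge0$ is a *weight* for the pair $(\mathcal G,\mathcal G')$ if

$$P(B\cap B')\le P(B)P(B')+E[(\chi_B+\chi_{B'})W]\qquad\text{for all }B\in\mathcal G,\ B'\in\mathcal G'.$$

Averages of weights are weights, and so are integrable variables that dominate a weight.

The covariance inequality of Dehling and Philipp [5] for Hilbert space valued variables is closely related to Grothendieck's inequality. We need the factorization form of the latter, see [13, Section 2]. It says that for every bounded bilinear form $b$ on real spaces $C(S)\times C(S')$, with $S,S'$ compact, there are probability measures $\nu,\nu'$ such that $|b(U,U')|\le2\|b\|\,\|U\|_{L_2(\nu)}\|U'\|_{L_2(\nu')}$.

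**Lemma 2.1.** Every pair $(\mathcal G,\mathcal G')$ has a $\mathcal G\vee\mathcal G'$-measurable weight with $W\le2$ and $EW\le16\,\alpha(\mathcal G,\mathcal G')$.

*Proof.* Write $\alpha=\alpha(\mathcal G,\mathcal G')$. The spaces $L_\infty(\mathcal G)$ and $L_\infty(\mathcal G')$ are of the form $C(S)$. Hence they carry positive functionals $\nu,\nu'$ of norm at most $8\alpha$ with $|\mathrm{Cov}(U,U')|^2\le\nu(U^2)\nu'(U'^2)$.

By the Yosida–Hewitt decomposition [18], $\nu$ is the sum of $E[w\,\cdot\,]$, where $0\le w\in L_1(\mathcal G)$, and a positive functional that vanishes on events $A_k\in\mathcal G$ with $P(A_k)\to1$. Define $w'$ and $A'_k$ likewise. Inserting $U\chi_{A_k}$, $U'\chi_{A'_k}$ and letting $k\to\infty$ gives

$$|\mathrm{Cov}(U,U')|\le E[U^2w]+E[U'^2w'],\qquad Ew,\ Ew'\le8\alpha .$$

Apply this to the indicators of $B\cap\{w\le1\}$ and $B'\cap\{w'\le1\}$, and add $P(B\cap\{w>1\})+P(B'\cap\{w'>1\})$. It follows that $W=\min\{w,1\}+\min\{w',1\}$ is a weight. □

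The next lemma combines the splitting idea of Hoffmann-Jørgensen [8] with the dyadic induction customary for $\rho$-mixing sequences (cf. [15]). Its essential feature is that $G$ does not depend on the events $B_s$.

**Lemma 2.2.** Let $\mathcal G_1,\mathcal G_2,\dots$ be at most $M$ $\sigma$-fields, and write $\mathcal G_J=\bigvee_{s\in J}\mathcal G_s$. Let $W$ be a weight for $(\mathcal G_{\le s},\mathcal G_{>s})$ for every $s$. For $0<\eta\le1/(3M)$ put

$$G=\{E[W\mid\mathcal G_J]\le\eta\ \text{ for every index interval }J\}.$$

Let $B_s\in\mathcal G_s$ and $P(B_s)\le\pi$, where $(3M^2\pi)^{2^{k_0}}\le\eta$ for an integer $k_0\ge0$. Then for all integers $k\ge0$

$$P\Big(G\cap\Big\{\sum_s\chi_{B_s}\ge2^k\Big\}\Big)\le M\pi\,(3M\eta)^{k-k_0}. \tag{2.1}$$

*Proof.* Let $A_k(J)$ be the event that $\sum_{s\in J}\chi_{B_s}\ge2^k$ and that $E[W\mid\mathcal G_{J'}]\le\eta$ for all intervals $J'\subset J$. It belongs to $\mathcal G_J$, so $E[\chi_{A_k(J)}W]\le\eta P(A_k(J))$.

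On $A_{k+1}(J)$, one of the fewer than $M$ splittings of $J$ into intervals $J_1,J_2$ is such that both $A_k(J_1)$ and $A_k(J_2)$ occur. By induction, $P(A_k(J))\le\pi_k$ for all $J$, where

$$\pi_0=M\pi,\qquad \pi_{k+1}=M\pi_k(\pi_k+2\eta).$$

Since $3M\pi_0\le1$ and $3M\eta\le1$, this sequence is nonincreasing. As long as $\pi_k>\eta$ we have $3M\pi_{k+1}\le(3M\pi_k)^2$. Therefore $\pi_{k_0}\le\eta$, and $\pi_{k+1}\le3M\eta\,\pi_k$ for $k\ge k_0$. This gives (2.1). □

## 3. AVERAGES WITH RESPECT TO STRONGLY MIXING SAMPLES

Let $M=2^\ell$. A *block of level $i$* is an interval of $M^i$ consecutive integers. A block of level $i+1$ consists of $M$ blocks of level $i$, its *children*. The children in odd and in even positions form two *classes*, and members of one class are separated by gaps of length $M^i$. Lemma 2.2 will be applied to the $\sigma$-fields $\mathcal F_{I'}$ of the members $I'$ of a class.

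**Theorem 3.1.** Let $a$ satisfy (R), let $\alpha(n)=O(a(n))$, and let $c<1$. Then $D_n\to0$ almost surely.

*Proof.* Fix $\varepsilon>0$ and $0<\delta<1/7$ with $\log N_n\le(1-7\delta)\Psi(n)$ for large $n$. The integer $\ell$ is fixed and will be specified in Step 3.

*Step 1: one weight for all gaps.* For $r=0,1,\dots$ let $g_r$ be the least $g$ with $a(g)\le2^{-r}$. Let $W_r$ be the weight of Lemma 2.1 for $(\mathcal F_{\le0},\mathcal F_{\ge g_r})$. Since $\|W_r\|_q=O(2^{-r/q})$, the variable

$$V=2\sum_r2^{(1-\delta)r}W_r$$

belongs to $L_q$ for some $q>1$. If $2^{-r-1}<a(g)\le2^{-r}$, then $a(g)^{1-\delta}V\ge W_r$. Hence $a(g)^{1-\delta}\,V\circ T^t$ is a weight for $(\mathcal F_{\le t},\mathcal F_{\ge t+g})$, for all $t$ and $g$.

Let $V_I$ be the average of $V\circ T^t$ over $t\in I$. By the dominated ergodic theorem, $V_t^*=\sup_{I\ni t}V_I$ is integrable, the supremum being taken over finite intervals.

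*Step 2: bad blocks are sparse.* Let $I$ have level $i+1\ge2$. Take $g=M^i/2$ and average the weights of Step 1 over the first half of a gap. This shows that

$$W_I=C_M\,2^{-(1-\delta)\lambda(i\ell)}\,V_I$$

is a weight for every cut of either class, with a constant $C_M$ independent of $i$. Put $\eta_i=2^{-(1-2\delta)\lambda(i\ell)}$. Call $I$ *good* if the event $G$ of Lemma 2.2, formed with $W_I$ and $\eta_i$, occurs for both classes, and *bad* otherwise. Goodness is $\mathcal F_I$-measurable.

Choose a random *grid*, that is, nested partitions of $\mathbb Z$ into blocks of levels $0,1,2,\dots$. To do so, place the block containing $0$ uniformly within its parent, independently at each level and independently of $(Z_t)$. The law of the grid is shift invariant.

Fix the grid and a point $t$, and let $I_i(t)$ be the grid block of level $i$ containing $t$. In the definition of goodness of $I_{i+1}(t)$, at most $M^2$ fields $\mathcal G_J$ involve the child $I_i(t)$. They all lie between $\mathcal F_{I_i(t)}$ and $\mathcal F_{I_{i+1}(t)}$. As $i$ varies, they can therefore be arranged in $M^2$ increasing sequences. By Doob's inequality, the supremum $R_t$ of $E[V_t^*\mid\mathcal G_J]$ over all these fields is finite almost surely. With the grid random, $(R_t)$ is stationary.

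A bad grid block of level $i+1$ has a child on which $R_t>C_M^{-1}2^{\delta\lambda(i\ell)}$ throughout. Passing to maximal bad blocks, we see that the bad grid blocks of level greater than $i_0$ inside $[-n,2n]$ cover at most

$$M\cdot\#\{t\in[-n,2n]:R_t>C_M^{-1}2^{\delta\lambda(i_0\ell)}\} \tag{3.1}$$

points. If $i_0=i_0(n)\to\infty$, this is $o(n)$ almost surely by Birkhoff's theorem.

*Step 3: moments on good blocks.* Put $i_1=\lfloor\log n/\ell\rfloor$, $i_0=\lfloor\delta i_1\rfloor$ and $\beta=\lambda(\log n)$. Fix $h\in\mathcal H_n$. For blocks of level $i_0$ let

$$v(I)=|I|^{-1}\Big|\sum_{t\in I}\bar h(Z_t)\Big|.$$

At higher levels let $v(I)$ be the average of $v$ over the children if $I$ is good, and $0$ otherwise. Put $u(I)=(v(I)-\varepsilon)_+$. This variable is $\mathcal F_I$-measurable, and its law depends only on the level. Write $u_i$ for a variable with that law.

For large $n$ we have $M^{i_0}\ge n^{\delta/2}$. The covariance inequality then gives, at level $i_0$ and hence at all higher levels,

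$$Ev(I)\le C\big(n^{-\delta/4}+a(n^{\delta/4})\big)^{1/2}.$$

By concavity, $a(n^{\delta/4})\le2^{-\delta\beta/4}$ and $\beta\le\lambda(1)\log n$. Thus $P(u_i>0)\le2^{-\kappa\beta}$ for large $n$, where $\kappa\in(0,1)$ depends only on $\delta$ and $\lambda$.

Let $I$ have level $i+1$, where $i_0\le i<i_1$. Since $\eta_i\ge2^{-\beta}$, Lemma 2.2 applies for large $n$ to the events $\{u(I')>y\}$, $y\ge0$, with $\pi=P(u_i>y)$ and $k_0=\lceil\log(2/\kappa)\rceil$. The number $k_0$ does not depend on $\ell$, so we may choose $\ell$ such that

$$2(k_0+2+\log\ell)\le\delta\ell. \tag{3.2}$$

Let $u_{(j)}$ be the $j$-th largest value of $u$ in one class. Put $b_i=(1-3\delta)\lambda(i\ell)/\beta\le1$. For large $n$ we have $2^{-\beta}\le3M\eta_i\le2^{-b_i\beta}$ and $M^{1/\beta}\le2$. Integrating (2.1) against $\beta y^{\beta-1}dy$ gives

$$\|\chi_G\,u_{(2^k)}\|_\beta\le2^{k_0+1-b_ik}\|u_i\|_\beta .$$

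The sum of $u$ over the class is at most $\sum_{k<\ell}2^ku_{(2^k)}$. Moreover, $u(I)$ vanishes if $I$ is bad, and is otherwise at most the average of $u$ over the children. Hence

$$\|u_{i+1}\|_\beta\le\ell\,2^{k_0+2-b_i\ell}\|u_i\|_\beta .$$

Iterate this from $\|u_{i_0}\|_\beta\le1$. By monotonicity, $\ell\sum_{i_0\le i<i_1}\lambda(i\ell)\ge(1-\delta)\Psi(n)-2\ell\beta$. Together with (1.2), (3.2) and Markov's inequality this yields, for large $n$ and uniformly in $h$,

$$\log P(u_{i_1}>\varepsilon)\le-(1-5\delta)\Psi(n)+O(\beta)\le-(1-6\delta)\Psi(n).$$

*Step 4: conclusion.* At most $M+2$ grid blocks of level $i_1$ meet $[1,n]$. They lie in $[-n,2n]$ and have total length at most $3n$. The probability that $v>2\varepsilon$ on one of them for some $h\in\mathcal H_n$ is at most $(M+2)2^{-\delta\Psi(n)}$. This is summable, because $\Psi(n)/\log n\to\infty$.

Decompose $[1,n]$ into grid blocks of level $i_0$ and two remainders. Almost surely, for large $n$, the quantity $nD_n$ is then bounded by the sum of $6\varepsilon n$, $2M^{i_0}$ and (3.1). So $\limsup D_n\le6\varepsilon$. □

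To obtain a rate of convergence, we can no longer afford to discard the bad blocks. Instead we apply Lemma 2.2 to the exceptional events themselves.

**Theorem 3.2.** Let $a(n)=n^{-\gamma}$ with $\gamma>0$, let $\alpha(n)=O(a(n))$, and let $c<1$. Then $D_n=O(n^{-\xi})$ almost surely for every $\xi<e(c)$.

*Proof.* We may assume $\xi>0$. Then $\xi<\theta$ and

$$c<\min\{(1-\xi)^2,\ 1-\xi^2/\theta^2\}. \tag{3.3}$$

Now the number $K$ of levels is large and fixed, while $M=2^\ell\to\infty$. Constants in $O$-terms may depend on $K$ but not on $h$. Put

$$S_I=S_I(h)=\max_{J\subset I}\Big|\sum_{t\in J}\bar h(Z_t)\Big|,$$

where $J$ runs over intervals. Then $S_I\le|I|$, and $S_I$ is at most the sum of $S_{I'}$ over the children.

*Step 1: one function.* Cut an interval $I$ of length $L$ into pieces of length $q=\lceil L^{1/(1+\gamma)}\rceil$. From the sum over the $j$-th piece subtract its conditional expectation given the past up to the end of piece $j-2$. The subtracted term has $L_1$-norm at most $4q\alpha(q)$. The remaining terms form one martingale difference sequence for odd $j$ and one for even $j$. Doob's inequality and the covariance inequality give

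$$ES_I\le C\Big(q+L\alpha(q)+\Big(L+L\sum_{s=1}^{q}\alpha(s)\Big)^{1/2}\Big)\le C'L^{1-\theta}\log(2L).$$

Consequently, for large $M$ and blocks of level $i\le K$,

$$P(S_I>M^w)\le M^{-4}\qquad\text{if }w\ge(1-\theta)i+14. \tag{3.4}$$

*Step 2: profiles.* A *profile* is a sequence $(w_0,\dots,w_i)$, $i\le K$, such that

$$v_j:=w_{j+1}-w_j-2/K\in\{0,1/K,\dots,1\}\qquad(j<i).$$

At most $Q=(K+1)^K$ profiles have a given length and last entry. A block $I$ of level $i$ *has* this profile if $S_I>M^{w_i}$ and, when $i\ge1$, at least $M^{v_{i-1}}$ of its children have the profile $(w_0,\dots,w_{i-1})$.

For large $M$, every block with $S_I>M^w$ has a profile ending in $w$. This is clear at level $0$. Suppose that it holds for the children of $I$ and fails for $I$. Then no child has $S_{I'}>M^{w-2/K}$, and for each $v\in\{1/K,\dots,1\}$ fewer than $QM^v$ children have $S_{I'}>M^{w-v-2/K}$. Summing over the children gives $S_I\le(KQ+1)M^{w-1/K}$, a contradiction.

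Fix a profile with $w_K=(1-\xi)K$. We may assume $w_j<j$ for all $j$, since otherwise no block has it. Take $K$ so large that $w_K\ge(1-\theta)K+14$. Let $i_0$ be the least index such that $w_j\ge(1-\theta)j+14$ for all $j\ge i_0$. Then $i_0\ge1$ and

$$w_{i_0}\le(1-\theta)i_0+16. \tag{3.5}$$

Let $r_j$ be the number of initial zeros in $v_j,v_{j+1},\dots,v_{K-1}$, with $r_K=0$. Since $1-\theta\ge1/(1+\gamma)$, we have for $j\ge i_0$

$$\frac{j+r_j}{1+\gamma}+14\le w_{j+r_j}\le j+2.$$

It follows that

$$r_{i+1}\le\gamma i-12\qquad(i_0\le i<K). \tag{3.6}$$

*Step 3: the probability of a profile.* For a block $I$ of level $i\ge i_0$ let $B_I$ be the event that it has the profile $(w_0,\dots,w_i)$. We construct events $G_I\in\mathcal F_I$, not depending on $h$, with $P(G_I^c)\le M^{-4-r_i}$ and such that $\Pi_i=\sup_{I,h}P(G_I\cap B_I)$ satisfies

$$\Pi_{i+1}\le\Pi_i\,2^{-v_i(\gamma i-r_{i+1}-9)\ell^2+O(\ell)}. \tag{3.7}$$

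By (3.4) we always have $\Pi_i\le M^{-4}$. At level $i_0$ let $G_I$ be the sure event. Now let $I$ have level $i+1$, and write $r=r_{i+1}$.

If $v_i=0$, let $G_I$ be the intersection of the $G_{I'}$ over the children. Then $r_i=r+1$ and $\Pi_{i+1}\le M\Pi_i$, so both requirements hold.

If $v_i>0$, put $\eta=M^{r+8-\gamma i}$, which is at most $M^{-4}$ by (3.6). For each class let $W$ be the sum of the weights of Lemma 2.1 over all cuts. The event $G$ of Lemma 2.2 satisfies

$$P(G^c)\le16M^3\alpha(M^i)/\eta=O(M^{-5-r}).$$

The lemma applies to every $\pi\le M^{-4}$ if we fix $k_0\ge0$ with $2^{k_0}\ge\gamma K$. Put $k_1=k_0+K+1$. Let $G_I$ be the event that, in both classes, $G$ occurs and fewer than $2^{k_1}$ of the events $G_{I'}^c$ occur. Applying (2.1) to these events gives $P(G_I^c)=O(M^{-5-r})$, as required.

On $G_I\cap B_I$, one class has at least $M^{v_i}/2-2^{k_1}$ members for which $G_{I'}\cap B_{I'}$ occurs. For large $M$ this number is at least $2^k$, where $k=\lfloor v_i\ell\rfloor-2$. A second application of (2.1) gives $\Pi_{i+1}\le2M\Pi_i(3M\eta)^{k-k_0}$, which is (3.7).

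*Step 4: the cheapest profile.* All sums in this step run over $i_0\le i<K$. The runs of zeros that follow different positive $v_i$ are disjoint, so $\sum v_i(r_{i+1}+9)\le10K$. Put

$$s=i_0/K,\qquad s'=\Big(i_0+\sum v_i\Big)/K,\qquad \xi'=\xi+18/K.$$

Since $0\le v_i\le1$, we have $\sum iv_i\ge\frac12K^2(s'^2-s^2)-K$. By (3.5), $1-\xi'+\theta s\le s'\le1$, and in particular $0\le s\le\xi'/\theta$. The function $(1-\xi'+\theta s)^2-s^2$ is concave in $s$. Therefore

$$s'^2-s^2\ge\min\{(1-\xi')^2,\ 1-\xi'^2/\theta^2\}.$$

By (3.3) and (3.7) we can fix $K$ and $c'>c$ such that $\Pi_K\le2^{-c'\Psi(M^K)}$ for all these profiles and all large $M$.

The families $\mathcal H_n$ with $n\le M^K$ contain at most $2^{(c+o(1))\Psi(M^K)}$ functions in total. The probability that one of them has $S_{[1,M^K]}>M^{(1-\xi)K}$ is thus $O(M^{-4})$, which is summable in $\ell$. Given $n$, take the least $\ell$ with $n\le M^K$. Almost surely, $D_n\le2^Kn^{-\xi}$ for large $n$. □

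## 4. SHARPNESS OF THE CONDITIONS

Let $\rho(\mathcal G,\mathcal G')\ge\alpha(\mathcal G,\mathcal G')$ denote the maximal correlation. For a stationary sequence $Y$, let $\rho_Y(g)$ be the maximal correlation of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge g}$.

We use the following facts from [2, Theorem 5.1]. If the fields $\mathcal G_k\vee\mathcal G_k'$ are independent, then

$$\alpha\Big(\bigvee\mathcal G_k,\bigvee\mathcal G'_k\Big)\le\sum_k\alpha(\mathcal G_k,\mathcal G'_k),\qquad \rho\Big(\bigvee\mathcal G_k,\bigvee\mathcal G'_k\Big)=\sup_k\rho(\mathcal G_k,\mathcal G'_k). \tag{4.1}$$

The second is due to Csáki and Fischer and is a standard tool for constructing mixing sequences. It allows us to take any number of independent copies of the following sequence.

**Lemma 4.1.** Let $\mu:[0,\infty)\to[2,\infty)$ be concave and nondecreasing, let $0<\zeta\le1$, and put $\psi(L)=\int_0^{2+\log L}\mu(s)\,ds$. There is a stationary $\{0,1\}$-valued sequence $Y$ such that, for all $L,g\ge1$,

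$$EY_0\le\zeta,\qquad P(Y_1=\dots=Y_L=1)\ge\tfrac12\zeta\,2^{-\psi(L)},\qquad \rho_Y(g)\le13\,\mu(\log g)\,2^{-\mu(\log g)} .$$

*Proof.* Put $\tau(L)=\zeta2^{-\psi(L)}$. Take a Poisson process of finite integer intervals in which each interval of length $L$ has intensity $\nu(L)=\tau(L)-\tau(L+1)$. Let $Y$ be the indicator of their union. Then $EY_0\le\sum_L\tau(L)\le\zeta\sum_L(4L)^{-2}\le\zeta$. An interval of length at least $L$ starts at $1$ with probability $1-e^{-\tau(L)}\ge\tau(L)/2$.

Let $r$ be the asserted bound for $\rho_Y(g)$. An interval that meets both $(-\infty,0]$ and $[g,\infty)$ leaves traces of lengths $s,t\ge1$ and has length $L=s+t+g-1$. These two traces have total intensities $\tau(s)$ and $\tau(t)$. We have

$$\psi(L)-\psi(s)\ge\mu(\log L)\min\{2,\log(L/s)\},$$

and similarly for $t$. Since $L^2\ge4st$, it follows that $\tau(L)\le2^{-\mu(\log L)}\sqrt{\tau(s)\tau(t)}$. Furthermore,

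$$\nu(L)\le\tau(L)\,\mu(3+\log L)/L\le4\tau(L)\,\mu(\log L)/(s+t).$$

The function $y2^{-y}$ decreases for $y\ge2$. By Hilbert's inequality, the matrix $(1/(s+t))$ has norm less than $13/4$ on $\ell_2$. Hence

$$\Big|\sum_{s,t}\nu(s+t+g-1)U_sU'_t\Big|\le r\Big(\sum_s\tau(s)U_s^2\Big)^{1/2}\Big(\sum_t\tau(t)U_t'^2\Big)^{1/2}. \tag{4.2}$$

Fix $R\ge g$. The intervals that meet $[-R,R]$ have finite total intensity $\Lambda$. Their Poisson process is the limit in law, as $k\to\infty$, of a collection of $k$ independent random intervals. Each of these takes a given value with probability equal to its intensity divided by $k$, and is empty with probability $1-\Lambda/k$.

Let $U,U'$ be functions of the two traces of one such random interval. Subtracting constants, we may assume that they vanish at the empty trace. By (4.2) and the Cauchy–Schwarz inequality,

$$|\mathrm{Cov}(U,U')|\le(r+\Lambda/k)\|U\|_2\|U'\|_2,\qquad \mathrm{Var}\,U\ge(1-\Lambda/k)\|U\|_2^2,$$

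and likewise for $U'$. So the two traces have maximal correlation at most $r+o(1)$. By (4.1) the same holds for the $k$ intervals together. Letting $k\to\infty$ bounds the maximal correlation of the restrictions of $Y$ to $[-R,0]$ and $[g,R]$ by $r$. Finally let $R\to\infty$. □

For every $\delta>0$ the last bound implies

$$\rho_Y(g)\le C_\delta\,2^{-\mu(\log g)/(1+\delta)}. \tag{4.3}$$

**Theorem 4.1.** Let a rate $a$ satisfying (R) and numbers $N_n$ be given. In each of the following cases there are a stationary real sequence with $\alpha(g)\le a(g)$ for all $g$, and families $\mathcal H_n$ of at most $N_n$ indicators, with the stated behaviour along a subsequence.

(i) If $c>1$, then $D_n\to1$ in probability.

(ii) If $a(n)=n^{-\gamma}$, $0<c<1$ and $\xi>e(c)$ is given, then $P(D_n\ge n^{-\xi})\to1$.

*Proof.* Let $n$ run through a subsequence along which $\log N_n/\Psi(n)\to c$. It suffices to construct stationary $\{0,1\}^{N_n}$-valued sequences $X^{(n)}$ whose coordinates show the required deviation on $[1,n]$, and whose mixing coefficients are at most $\varepsilon_na(g)$ for all $g$, where $\varepsilon_n\to0$.

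Indeed, thin the subsequence so that $\sum\varepsilon_n\le1$, and take the $X^{(n)}$ independent. Encode $(X_t^{(n)})_n$ as one real number $Z_t$ by a Borel isomorphism. Let $\mathcal H_n$ consist of the coordinates of $X^{(n)}$, and apply (4.1). Below, $\delta>0$ is sufficiently small.

(i) Use $N_n$ independent copies of $Y$ with

$$\zeta=1/n,\qquad \mu(s)=(1+\delta)\lambda(s)+2+\sqrt{\lambda(\log n)}.$$

The mixing bound follows from (4.1) and (4.3). By (1.2), $\psi(n)=(1+\delta+o(1))\Psi(n)$. Hence the number of coordinates that equal $1$ throughout $[1,n]$ tends to infinity in probability. Every coordinate has mean at most $1/n$.

(ii) We may assume $\xi<1$. The two terms of (1.1) correspond to two constructions.

*a) A short run.* Let $\xi>1-\sqrt c$. Use the sequence from (i) and $L=\lceil2n^{1-\xi}\rceil$. Then $\psi(L)=((1+\delta)(1-\xi)^2+o(1))\Psi(n)$. With probability tending to one, some coordinate equals $1$ on $[1,L]$, and then $D_n\ge(L-1)/n\ge n^{-\xi}$.

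*b) A small bias over the whole sample.* Let $\xi>\theta\sqrt{1-c}$. Choose $u$ with $\sqrt{1-c}<u<\min\{1,\xi/\theta\}$. Put $d=\lceil n^u\rceil$ and $\gamma'=(1+\delta)\gamma$. Take $N_n$ independent copies $Y^j$ of $Y$ with

$$\zeta=n^{-1-3\gamma'},\qquad\mu(s)=(1+\delta)\gamma'(s+\log d).$$

By (4.3), $\rho_Y(k)\le C(dk)^{-\gamma'}$.

Independently of the $Y^j$, mark each integer independently with probability $1/d$. Define a clock $\kappa$ by $\kappa(0)=0$ and $\kappa(t)-\kappa(t-1)=\chi_{\{t\text{ is marked}\}}$. The marks and the variables $Y^j_{\kappa(t)}$ are jointly stationary. For $L=\lceil2n/d\rceil$ we have $P(\kappa(n)<L)\to1$ and

$$\psi(L)=((1+\delta)^2(1-u^2)+o(1))\Psi(n).$$

So, with probability tending to one, some $j$ has $Y^j_{\kappa(t)}=1$ for all $t\in[1,n]$. Call the first such $j$ *lucky*. The binomial tail bound gives

$$E\rho_Y(\max\{1,\kappa(g)\})\le C\max\{d,g\}^{-\gamma'}=o(1)\,g^{-\gamma}, \tag{4.4}$$

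uniformly in $g$.

We shall bound mixing coefficients by conditioning on the marks. Suppose that $P(B\mid\text{marks})$ depends only on marks at times $\le0$, and $P(B'\mid\text{marks})$ only on marks at times $>0$. These variables are then independent, so the covariance of $\chi_B$ and $\chi_{B'}$ equals their expected conditional covariance. Given the marks, the coordinates will be independent, and by (4.1) it is enough to bound the conditional maximal correlation for one of them.

*The case $\gamma\le1$.* Put $q=\lfloor d^{1/(1+\gamma')}\rfloor$. Let $X^j_t=Y^j_{\kappa(t)}$ if $(t-q,t]$ contains a mark, and $X_t^j=0$ otherwise. By Chebyshev's inequality the lucky coordinate has average $(1+o_P(1))q/d$, while its mean is at most $1/n$. For small $\delta$ we have $n^{-\xi}=o(q/d)$, so the deviation is large enough.

Ignoring the marks at times $\le0$ changes $(X_t)_{t\ge g}$ only if $g<q$, and then with probability at most $q/d\le q^{-\gamma'}=o(1)g^{-\gamma}$. Given the marks, the past is a function of the $Y^j_k$ with $k\le0$. The modified future is a function of those with $k\ge\max\{1,\kappa(g)\}$. Thus (4.4) gives the mixing bound.

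*The case $\gamma>1$.* Put $\sigma=d^{-(1+\delta)/2}$. Given the marks and all $Y^j$, let the $X_t^j$ be independent Bernoulli variables with means $\frac12(1+\sigma Y^j_{\kappa(t)})$. The lucky coordinate deviates from its mean by $\sigma/2+O_P(n^{-1/2})$. For small $\delta$, both $n^{-1/2}$ and $n^{-\xi}$ are $o(\sigma)$, so again the deviation is large enough.

Fix the marks and one coordinate. If $\kappa(g)\ge1$, the maximal correlation of past and future is at most $\rho_Y(\kappa(g))$, and (4.4) applies.

The event $\kappa(g)=0$ has probability at most $e^{-g/d}$. Conditionally on it, each of the sets $\{t\le0:\kappa(t)=0\}$ and $\{t\ge g:\kappa(t)=0\}$ has at most $\sigma^{-2}$ points, except with probability $O(e^{-d^\delta})$. On a set of this size, the likelihood ratios between the biased and the fair product law have second moment at most $4$, in both directions.

Let $U$ and $U'$ be functions of the past and the future with second moment $1$. They are independent given $Y$. We can write

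$$E[U\mid Y]=U_{Y_0},\qquad E[U'\mid Y]=U'_{Y_0},$$

where $U_0,U_1$ are functions of $(Y_k)_{k<0}$, obtained by integrating against the fair and the biased law, and $U'_0,U'_1$ are the corresponding functions of $(Y_k)_{k>0}$. Put $A=\max\{|U_0|,|U_1|\}$ and define $A'$ likewise. The likelihood ratio bound gives $A^2\le4E[U^2\mid Y]$, so $\|A\|_2\le2$, and similarly $\|A'\|_2\le2$. Therefore

$$|\mathrm{Cov}(U,U')|\le|\mathrm{Cov}(U_0,U'_0)|+O\big(E[AA'Y_0]+\sqrt\zeta\big).$$

The first term is at most $4\rho_Y(1)$. Truncating at $y=\zeta^{-1/6}$ gives

$$E[AA'Y_0]\le yE[(A+A')Y_0]+E[A\chi_{\{A>y\}}A'\chi_{\{A'>y\}}]\le4y\sqrt\zeta+16y^{-2}+4\rho_Y(1).$$

All these terms are $O(d^{-\gamma'})$. The event $\kappa(g)=0$ thus contributes $O(e^{-g/d}d^{-\gamma'})=o(1)g^{-\gamma}$ to the mixing coefficient. □

**Remark 4.1.** The worst case switches from construction b) to construction a) at $\sqrt c=(1-\theta^2)/(1+\theta^2)$. For $\gamma\ge1$ this is $c=9/25$.

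**Corollary 4.1.** For a given sequence $(N_n)$ the following are equivalent.

(i) $D_n\to0$ almost surely for every stationary strongly mixing sequence and all families $\mathcal H_n$.

(ii) The same holds with convergence in probability.

(iii) $\log N_n=O(\log n)$.

*Proof.* Let $0=s_0<s_1<\dots$ have increasing differences. The piecewise linear function with $\lambda(s_k)=k$ satisfies (R). For a given strongly mixing sequence, we have $\alpha\le a$ if the $s_k$ grow fast enough. Under (iii) we then have $c=0$, and Theorem 3.1 gives (i). Clearly (i) implies (ii).

If (iii) fails, choose $s_k=\log n_k$ with $\log N_{n_k}\ge2k\log n_k$. Then $c\ge2$ by (1.2), and Theorem 4.1 (i) contradicts (ii). □

## 5. EXPECTATION FUNCTIONS, PROBABILITIES AND DISCRETE PROGRAMS

Let $\varphi_n:\mathbb R^p\times\mathbb R^m\to\mathbb R$ be Borel functions, let $f_0:\mathbb R^p\to\mathbb R$, and put

$$f_n(x,\omega)=\frac1n\sum_{t=1}^n\varphi_n(x,Z_t(\omega)).$$

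The following conditions involve only the law of $Z_0$.

**(V1)** For each bounded $X\subset\mathbb R^p$ there is a function $F$ with $EF(Z_0)<\infty$ and $|\varphi_n(x,z)|\le F(z)$ for all $n$, all $z$ and all $x\in X$.

**(V2)** There is $b>0$ such that $\liminf_n E\inf_{\|y-x_n\|\le n^{-b}}\varphi_n(y,Z_0)\ge f_0(x)$ whenever $x_n\to x$.

**(V3)** For each $x$ there are $x_n\to x$ with $\limsup_nE\varphi_n(x_n,Z_0)\le f_0(x)$.

**Proposition 5.1.** Let $(Z_t)$ be stationary and strongly mixing, with no assumption on the rate. Under (V1) and (V2), almost surely

$$\liminf_n f_n(x_n,\omega)\ge f_0(x)\qquad\text{for all }x\text{ and all }x_n\to x .$$

If (V3) holds as well, then $f_n$ epi-converges to $f_0$ almost surely.

*Proof.* Corollary 4.1 (i) extends to polynomially many functions dominated by an integrable $F$. To see this, truncate at height $R$, bound the remainders by the ergodic averages of $F\chi_{\{F>R\}}$, and let $R\to\infty$.

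Partition a fixed cube into $O(n^{bp})$ cells $A$ of diameter at most $n^{-b}$. The functions $h_{n,A}=\inf_{y\in A}\varphi_n(y,\cdot)$ are universally measurable. Almost surely, uniformly in $A$ and $x\in A$,

$$f_n(x,\omega)\ge\frac1n\sum_{t=1}^nh_{n,A}(Z_t)=Eh_{n,A}(Z_0)+o(1)\ge E\inf_{\|y-x\|\le n^{-b}}\varphi_n(y,Z_0)+o(1).$$

Using (V2) and an increasing sequence of cubes gives the first assertion.

For the second, take a countable dense subset of the epigraph of $f_0$. For each of its points, apply the strong law to $\varphi_n(x_n,\cdot)$ with $x_n$ from (V3). Almost surely this subset lies in the inner limit of the epigraphs of $f_n$, and the inner limit is closed. □

**Remark 5.1.** If (V1) holds and (V2) holds for both $(\varphi_n,f_0)$ and $(-\varphi_n,-f_0)$, we obtain continuous convergence almost surely. For the functions representing probabilities in [17, Section 4], one has $\varphi_n(x,z)=\chi_{M_n(x)}(z)$, where the sets $M_n(x)$ may now depend on $n$. Then (V1) is automatic. If (V2) holds for $(-\varphi_n,-f_0)$, then almost surely the outer limit of the sampled constraint sets $\{f_n\ge\eta\}$ lies in $\{f_0\ge\eta\}$ for every probability level $\eta$.

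Finally we consider feasible sets $\Gamma_n$ with $N_n$ elements and costs $\varphi_n:\Gamma_n\times\mathbb R^m\to[0,1]$. The *regret* of a decision $x$ is $E\varphi_n(x,Z_0)-\min_{y\in\Gamma_n}E\varphi_n(y,Z_0)$.

**Proposition 5.2.** Let $a$ satisfy (R).

(i) If $c<1$ and $\alpha(n)=O(a(n))$, the regret of every minimizer of $f_n$ on $\Gamma_n$ tends to zero almost surely. For $a(n)=n^{-\gamma}$ it is at most $n^{-e(c)+o(1)}$.

(ii) If $c>1$, there are costs $\varphi_n$ with the following property. For every sequence of measurable decision rules $\hat x_n(Z_1,\dots,Z_n)$ there is a stationary sequence with $\alpha\le a$ for which the regret tends to $1$ in probability along a subsequence.

*Proof.* (i) The regret is at most $2D_n$, so Theorems 3.1 and 3.2 apply.

(ii) Use the construction of Theorem 4.1 (i), and let the cost of decision $j$ be one minus the $j$-th coordinate of $X^{(n)}$. Replace one coordinate $j_n$ by the constant $1$. This does not increase the mixing coefficients, and every decision other than $j_n$ now has regret at least $1-1/n$.

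Choose the $j_n$ independently and uniformly. Given $Z_1,\dots,Z_n$, the index $j_n$ is uniform among the coordinates of $X^{(n)}$ that equal $1$ throughout $[1,n]$. Their number tends to infinity in probability. Hence $P(\hat x_n=j_n)$ is bounded by a null sequence that does not depend on the rule.

We may choose the subsequence in the construction so that these bounds are summable. By Fubini's theorem, $P(\hat x_n=j_n)\to0$ along it for almost every fixed choice of $(j_n)$. □

**Example 5.1.** Consider programs with $p_n$ binary variables and costs in $[0,1]$. With independent samples, the sample average approximation is consistent when $p_n=o(n)$. With $\alpha(n)=O(n^{-\gamma})$ it is strongly consistent if $\limsup p_n/\log^2n<\gamma/2$. If this upper limit exceeds $\gamma/2$, no method is consistent for all such programs and samples.
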